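# The Exact Worst-Case Exponent of Online Performative Gradient Descent with Stable Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Performative Gradient Descent (`OPGD`), due to Zhu, Fang and Yang, learns the Nash equilibrium of a strongly monotone decision-dependent game by fitting a kernel model and following its gradient. Under a source condition of order $\beta$ and a Lipschitz embedding condition of order $\alpha$, its mean squared error is known to be $\mathcal O(t^{-(\beta-\alpha)/(\beta-\alpha+2)})$. We determine how far tuning can raise this exponent. Let $d$ be the dimension of the joint action and $q=\alpha d/(d+2)$. Over deterministic schedules with positive, stable step sizes, the best worst-case exponent is exactly $(\beta-\alpha)/\max\{1,\beta+q\}$. If the model's step size is nonincreasing and $\beta\le\alpha+2$, it is exactly $(\beta-\alpha)/\max\{\beta-\alpha+1,\beta+q\}$. Both exponents exceed the known one. Both fall short of $(\beta-\alpha)/\beta$, which a different gradient estimate attains.

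In our hard instances, the action records the errors of the model and moves to where they do the most harm. These instances depend on the horizon and the schedule, and they use two-valued noise and exact arithmetic. A second example, with Gaussian noise, shows that slow polynomial updates of the action need not average out zero-mean model errors.

## 1 Introduction

In a decision-dependent game, the data that each agent sees react to the actions of all agents (Narang et al., 2022). The gradient of an agent's objective therefore contains the derivative of an unknown response function. Zhu, Fang and Yang (2023), henceforth ZFY, learn this function by online kernel regression and insert its derivative into projected gradient play. They bound the error of the resulting algorithm, `OPGD`, by the error of the whole model in a power norm.

This analysis looks wasteful for two reasons. Each round uses the derivative at only one point, which is easier to estimate than the whole function. The action also moves much more slowly than the model, so it should average the model's noise. One might therefore expect a finer analysis to give `OPGD` the rate of pointwise derivative estimation.

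We show that neither saving is available in the worst case. The exponent can be improved, but only by sharpening the power-norm bound and retuning the steps. The obstruction is that the evaluation point is itself produced by the noisy model.

### 1.1 Major Contributions

Under the kernel assumptions of ZFY, put $q=\alpha d/(d+2)$. The exponents of the mean squared error compare as follows.

| Method | Exponent | $\alpha=\frac12,\ \beta=2,\ d=2$ |
|---|---|---|
| `OPGD` as tuned by ZFY ($\beta\le2$) | $\frac{\beta-\alpha}{\beta-\alpha+2}$ | $3/7$ |
| `OPGD`, best with nonincreasing model steps ($\beta\le\alpha+2$) | $r_{\rm mon}=\frac{\beta-\alpha}{\max\{\beta-\alpha+1,\ \beta+q\}}$ | $3/5$ |
| `OPGD`, best overall | $r_{\rm all}=\frac{\beta-\alpha}{\max\{1,\ \beta+q\}}$ | $2/3$ |
| A one-sample gradient estimate (upper bound) | $\frac{\beta-\alpha}{\beta}$ | $3/4$ |

Our main contribution is the pair of lower bounds in the middle rows, together with schedules that match them up to logarithmic factors. "Best" refers to deterministic schedules with positive, stable steps (Definition 3.1). No such schedule makes `OPGD` minimax optimal. For $\alpha=1$, the exponent of ZFY is the best one for `OPGD` that holds in every dimension.

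We prove two complementary results. With the action steps of ZFY, replacing the online learner by exact kernel ridge regression does not remove $q$. For polynomial schedules, an agent with at least two action coordinates can suffer a squared error of the order of the model's step size, even with Gaussian noise and uniform exploration.

### 1.2 Related Work

**Performative prediction.** Narang et al. (2022) treat linear responses. Plug-in methods with fitted distribution maps are analyzed by Lin and Zrnic (2023), Wood et al. (2024) and Zhang et al. (2026). We know of no earlier lower bound for kernel `OPGD`. Our comparison method is a spectral version of the gradient estimate of Polyak and Tsybakov (1990).

**Learning with kernels.** The exponent $(\beta-\alpha)/(\beta+q)$ is familiar from regression in power norms (Fischer and Steinwart, 2020). Capacity-dependent online rates appear in Dieuleveut and Bach (2016) and Guo and Shi (2019). Geometric step decay is studied by Ge et al. (2019) and Zhang et al. (2025), and eigenvalue decay for smooth kernels by Kühn (1987). Our upper bounds combine these ideas. Regression lower bounds do not imply ours, because a large error in norm need not displace the action.

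**Feedback and time scales.** Under linearity or local linearity, the slow variable of a two-time-scale scheme converges at a rate set by its own step size (Konda and Tsitsiklis, 2004; Mokkadem and Pelletier, 2006). Nonlinearity can prevent this (Han et al., 2024). In our examples, the update is linear in the model, and the model evolves independently of the action.

Our main construction is inspired by adaptive data analysis (Dwork et al., 2015) and by the encoding of samples in gradient iterates (Schliserman et al., 2024). The Gaussian example adapts the noise-driven transport of Büttiker (1987) and uses the perturbed test functions of Papanicolaou et al. (1977).

**Notation.** We write $x_{(1)}$ for the first scalar coordinate of $x$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the action set, the dimensions, the numerical parameters in the assumptions, and the parameters of an explicitly given schedule. They do not otherwise depend on the instance or the horizon.

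## 2 Preliminaries and Problem Formulation

There are $n$ agents with a compact convex joint action set $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^d$. At action $x$, agent $i$ observes $z_i=f_i(x)+\varepsilon_i$. The noise is drawn afresh from a fixed law with mean zero and second moment at most $\sigma^2$. Agent $i$ minimizes $\mathcal L_i(x)=\mathbb E\,\ell_i(x,z_i)$, where $\ell_i$ is known. Let $H=(\nabla_i\mathcal L_i)_i$, and let $x^*$ be the Nash equilibrium.

**Assumption 2.1.** (Game). The map $H$ is $\tau$-strongly monotone and $L$-Lipschitz. At every action, $\mathbb E\|\nabla_{z_i}\ell_i\|\le G$, and $(\nabla_i\ell_i,\nabla_{z_i}\ell_i)$ has variance at most $\zeta^2$.

Let $\rho$ be a probability measure with full support on $\mathcal X$. Let $K=\sum_j\mu_je_j\otimes e_j$ be a Mercer kernel, possibly of finite rank, where $\mu_1\ge\mu_2\ge\dots>0$ and the $C^1$ functions $e_j$ are orthonormal in $L^2(\rho)$. The power norms are $\|\sum_ja_je_j\|_\gamma^2=\sum_j\mu_j^{-\gamma}\|a_j\|^2$.

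**Assumption 2.2.** (Kernel and source). For some $0<\alpha\le1$ and $\beta>\alpha$, each $f_i$ has an expansion in the $e_j$ with $\|f_i\|_\beta\le F$. For all $x$,
$$K(x,x)\le\kappa^2,\qquad \sum_j\mu_j^\alpha e_j(x)^2\le A^2,\qquad \sum_j\mu_j^\alpha\|\nabla e_j(x)\|^2\le\xi^2 .$$

Up to the names and normalization of constants, these are Assumptions 4.1–4.4 and 4.13–4.15 of ZFY. They imply $\|g(x)\|\le A\|g\|_\alpha$ and $\|\nabla g(x)\|\le\xi\|g\|_\alpha$.

Our upper bounds hold for all values of the constants. For the lower bounds, let $\mathcal G$ be the class of instances on $\mathcal X=[-1,1]^d$ with scalar data and
$$\tau=L=G=\zeta=\sigma=F=\kappa=A=\xi=1.$$
The division of coordinates among the agents is arbitrary but fixed. Starting from $x^1=(\frac14,0,\dots,0)$, the worst-case error of an algorithm is
$$\mathcal R_T=\sup_{\mathcal G}\ \mathbb E\|x^{T+1}-x^*\|^2 .$$

## 3 The `OPGD` Algorithm and Its Schedules

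Set $f_i^0=0$. In round $t$, agent $i$ draws $u_i^t\sim\rho$. It observes a response $y_i^t$ at $u_i^t$ and a response $z_i^t$ at $x^t$, and updates
$$f_i^t=(1-\nu_t\lambda_t)f_i^{t-1}+\nu_t\big(y_i^t-f_i^{t-1}(u_i^t)\big)K(u_i^t,\cdot),\tag{3.1}$$
$$x_i^{t+1}=\mathrm{proj}_{\mathcal X_i}\Big(x_i^t-\eta_t\big[\nabla_i\ell_i(x^t,z_i^t)+\partial_if_i^t(x^t)^\top\nabla_{z_i}\ell_i(x^t,z_i^t)\big]\Big).\tag{3.2}$$

**Definition 3.1.** (Schedules). A deterministic schedule is *admissible* if, for all $t$,
$$\nu_t>0,\qquad\lambda_t\ge0,\qquad\nu_t(\kappa^2+\lambda_t)\le1,\qquad0<\tau\eta_t<1.$$
A *power schedule* with exponent $b\in(0,1)$ is an admissible schedule of the form
$$\nu_t=a\bar t^{\,b-1},\qquad\lambda_t=a^{-1}\bar t^{\,-b},\qquad\eta_t=(\tau\bar t)^{-1},\qquad\bar t=t+t_0.$$

The condition $\nu_t(\kappa^2+\lambda_t)\le1$ is the stability condition in Lemma G.3 of ZFY. Their Theorem 4.19 uses a power schedule with $b=1/(\beta-\alpha+2)$.

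## 4 Theoretical Results

Throughout this section, Assumptions 2.1 and 2.2 hold and $q=\alpha d/(d+2)$.

### 4.1 Convergence Rate of Power Schedules

**Theorem 4.1.** (Power schedules). Let $\beta\le\alpha+2$ and $b\max\{1,\alpha+q\}<1$. With a power schedule of exponent $b$,
$$\mathbb E\|x^{T+1}-x^*\|^2\lesssim T^{-b(\beta-\alpha)}+T^{-1+b\max\{1,\alpha+q\}},\tag{4.1}$$
where the second term has an extra factor $\log T$ if $\alpha+q=1$. Conversely, for all large $T$, $\mathcal R_T$ is at least a constant times the right side of (4.1), without the logarithm.

The rate of ZFY is thus exact for their tuning, but that tuning regularizes too strongly. The choice $b=1/\max\{\beta-\alpha+1,\beta+q\}$ balances (4.1) and gives the exponent $r_{\rm mon}$.

### 4.2 The Limits of Tuning

**Theorem 4.2.** (Lower bounds). There is $c=c(\alpha,\beta,d)>0$ such that, for every admissible schedule:

(i) $\mathcal R_T\ge cT^{-r_{\rm all}}$ for every $T\ge1$.

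(ii) If $\nu_t$ is nonincreasing, then $\mathcal R_T\ge cT^{-r_{\rm mon}}$ for infinitely many $T$.

**Theorem 4.3.** (Attaining $r_{\rm all}$). There are an admissible schedule and a constant $C$ such that $\mathbb E\|x^{T+1}-x^*\|^2\lesssim T^{-r_{\rm all}}(\log T)^C$ for all $T\ge2$.

*Sketch of the Proof of Theorem 4.2.* Fix an eigenvalue $\mu$. If the schedule does not learn this eigendirection, a linear response produces squared bias of order $\mu^{\beta-\alpha}$. If it does, we build a kernel with about $\mu^{-q}$ such directions, all of which collect noise.

With two-valued noise and nearly atomic exploration, only finitely many histories matter. We arrange that different histories of the model lead to different actions. The derivative of the feature map can then be chosen separately at each action, and we align it with the noise collected so far. All $\mu^{-q}$ errors now push the action the same way. Appendix B gives the complete proof. □

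### 4.3 Other Estimates of the Response

**Proposition 4.4.** (Ridge regression). Replace (3.1) by kernel ridge regression on the first $t$ exploration samples, with any deterministic penalties $\lambda_t>0$. Keep $\eta_t=(\tau\bar t)^{-1}$. Then $\mathcal R_T\gtrsim T^{-(\beta-\alpha)/(\beta+q)}$ for all large $T$.

**Proposition 4.5.** (One-sample estimate). In (3.2), take $\eta_t=(\tau\bar t)^{-1}$ and
$$f_i^t=y_i^t\sum_{j:\ \mu_j\ge t^{-1/\beta}}e_j(u_i^t)\,e_j.$$
Then $\mathbb E\|x^{T+1}-x^*\|^2\lesssim T^{-(\beta-\alpha)/\beta}$.

The second method uses the same observations as `OPGD`, but it needs the eigenfunctions. Its model is very inaccurate in each round. It succeeds because that model is independent of the current action.

### 4.4 Failure of Averaging under Gaussian Noise

The next example requires no encoding of histories.

**Theorem 4.6.** (Gaussian example). Suppose that agent 1 controls at least two coordinates, and fix a power schedule. For every large $T$, there is an instance in $\mathcal G$ with uniform $\rho$, standard Gaussian noise, $f_i=0$, and a smooth kernel of rank four, such that
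$$\max_{T/2\le t\le T+1}\mathbb E\|x^t-x^*\|^2\gtrsim\nu_T.$$
The derivatives of the kernel of each fixed order are bounded polynomially in $T$.

The model in this example has mean zero at every point and every time. Yet its fluctuations drive the action steadily in one direction. When $\alpha+q\le1$, the bound has the order of the second term in (4.1).

## 5 Conclusion and Discussion

Admissible tuning raises the worst-case exponent of `OPGD` to $r_{\rm all}$ and no further. With nonincreasing model steps and $\beta\le\alpha+2$, the limit is $r_{\rm mon}$. These limits concern guarantees that are uniform over the assumptions, and a fixed instance may converge faster. The term involving $q$ relies on exact arithmetic and very fine features of the kernel. Whether it persists under Gaussian noise remains open.

## A Proofs of the Upper Bounds

Write $\delta_t=\nu_t\lambda_t$. For $0<\mu\le\kappa^2$, define
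$$w_{s,t}(\mu)=\nu_s\mu\prod_{s<i\le t}(1-\delta_i-\nu_i\mu),\qquad M_t(\mu)=\sum_{s\le t}w_{s,t}(\mu).$$
Then $M_0=0$ and
$$M_t=(1-\delta_t-\nu_t\mu)M_{t-1}+\nu_t\mu.\tag{A.1}$$
By induction, $M_t$ lies in $[0,1]$ and is nondecreasing in $\mu$. Also $M_t\le\mu\sum_{s\le t}\nu_s$.

### A.1 Auxiliary Lemmas

**Lemma A.1.** (Eigenvalues). We have $\mu_j\lesssim j^{-1/q}$. For $0<\lambda\le1/2$,
$$\sum_j\mu_j^{1-\alpha}\min\{1,\mu_j/\lambda\}\lesssim\lambda^{-(\alpha+q-1)_+},\qquad\sum_j\mu_j^{-\alpha}\min\{1,\mu_j/\lambda\}^2\lesssim\lambda^{-\alpha-q}.$$
The first bound has an extra factor $\log(1/\lambda)$ if $\alpha+q=1$.

*Proof.* The map $\phi(x)=(\mu_j^{\alpha/2}e_j(x))_j\in\ell^2$ is $\xi$-Lipschitz, and $\mathbb E_\rho[\phi\otimes\phi]=\mathrm{diag}(\mu_j^\alpha)$. Take a net of $\mathcal X$ with at most $N$ points and radius $\mathcal O(N^{-1/d})$. Let $V$ be the span of its image under $\phi$. The variational characterization of eigenvalues gives
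$$N\mu_{2N}^\alpha\le\sum_{j>N}\mu_j^\alpha\le\mathbb E_\rho\,\mathrm{dist}(\phi,V)^2\lesssim N^{-2/d}.$$
This proves the decay.

Split both sums at $j=\lambda^{-q}$. Before the split, bound the terms by $Cj^{-(1-\alpha)/q}$ and $\lambda^{-\alpha}$, respectively. After it, use $\sum_{j>\lambda^{-q}}\mu_j^{2-\alpha}\lesssim\lambda^{2-\alpha-q}$. □

**Lemma A.2.** (Estimation error). Define
$$B_t=\sup_{0<\mu\le\kappa^2}\mu^{\beta-\alpha}(1-M_t(\mu))^2,\qquad V_t=\sum_j\mu_j^{-\alpha}\sum_{s\le t}w_{s,t}(\mu_j)^2.$$
If $V_t\to0$ uniformly over instances, then $E_t:=\mathbb E\|f_i^t-f_i\|_\alpha^2\lesssim B_t+V_t$.

*Proof.* Drop the index $i$, and use the inner product of $L^2(\rho)$. The conditional mean of $(y^s-f^{s-1}(u^s))e_j(u^s)$ is $\langle f-f^{s-1},e_j\rangle$. Let $Z_{s,j}$ be its deviation from that mean. Since $\|f^{s-1}-f\|_\infty\le A\|f^{s-1}-f\|_\alpha$, we have $\mathbb E\|Z_{s,j}\|^2\le\sigma^2+A^2E_{s-1}$.

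Unrolling (3.1) gives
$$\langle f^t,e_j\rangle=M_t(\mu_j)\langle f,e_j\rangle+\sum_{s\le t}w_{s,t}(\mu_j)Z_{s,j}.$$
Martingale differences are orthogonal, so
$$E_t\le F^2B_t+V_t\Big(\sigma^2+A^2\max_{s<t}E_s\Big).$$
Here $B_t\lesssim1$ and $V_t\lesssim t$, which bounds any fixed number of initial terms. Once $A^2V_t\le1/2$, the inequality keeps the running maximum bounded. Substituting that bound proves the claim. □

The next lemma is the standard estimate for biased gradient play; compare Lemma B.2 of ZFY.

**Lemma A.3.** (One-step error). Condition on a $\sigma$-field that determines $x^t$. Suppose the direction in (3.2) has bias of norm $m_t$ relative to $H(x^t)$ and variance $\sigma_t^2$. Put $a_t=\mathbb E\|x^t-x^*\|^2$. If $\eta_t\le\tau/(4L^2)$, then
$$a_{t+1}\le(1-\tau\eta_t)a_t+C\eta_t\,\mathbb Em_t^2+\eta_t^2\,\mathbb E\sigma_t^2.\tag{A.2}$$
For $\eta_t=(\tau\bar t)^{-1}$, it follows that
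$$a_{T+1}\lesssim\frac1T\Big(1+\sum_{t\le T}\big(\mathbb Em_t^2+\mathbb E\sigma_t^2/t\big)\Big).\tag{A.3}$$

*Proof.* Use $x^*=\mathrm{proj}_{\mathcal X}(x^*-\eta_tH(x^*))$ and the nonexpansiveness of the projection. With $r=\|x^t-x^*\|$, the conditional squared error is at most
$$(1-2\tau\eta_t+2L^2\eta_t^2)r^2+2\eta_trm_t+2\eta_t^2m_t^2+\eta_t^2\sigma_t^2.$$
The inequality $2rm_t\le\tau r^2/2+2m_t^2/\tau$ gives (A.2). For (A.3), multiply by $\bar t$ and telescope. The diameter of $\mathcal X$ controls the finitely many initial rounds. □

For `OPGD`, we condition on $x^t$ and the models $f_i^t$. The assumptions give $m_t^2\lesssim\sum_i\|f_i^t-f_i\|_\alpha^2$ and $\sigma_t^2\lesssim1+\sum_i\|f_i^t-f_i\|_\alpha^2$.

### A.2 Proof of the Upper Bound in Theorem 4.1

For a power schedule, $\prod_{s<i\le t}(1-\delta_i)=\bar s/\bar t$, and $\bar s\nu_s=1/\lambda_s$ is increasing. Hence $w_{s,t}\le\nu_t\mu$, and
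$$\sum_sw_{s,t}^2\le\nu_t\mu\min\{1,\mu/\lambda_t\}.$$
Lemma A.1 gives $V_t\lesssim t^{-1+b\max\{1,\alpha+q\}}$, with the stated logarithm. In particular, $V_t\to0$.

Next unroll the recursion for $1-M_t$, using $1-\delta_i-\nu_i\mu\le(1-\delta_i)(1-\nu_t\mu)$ for $i\le t$:
$$1-M_t(\mu)\le\frac{t_0}{\bar t}+\frac1{\bar t}\sum_{s\le t}(1-\nu_t\mu)^{t-s}\le(t_0+1)\frac{\lambda_t}{\mu}.\tag{A.4}$$
Since $1-M_t\le1$ and $\beta-\alpha\le2$, this gives $B_t\lesssim\lambda_t^{\beta-\alpha}$. Lemma A.2 and (A.3) yield (4.1). □

### A.3 Proof of Theorem 4.3

Let $b=1/\max\{1,\beta+q\}$. We define the schedule on each epoch $(T,2T]$ with $T=2^k$ and $k$ large. Earlier rounds may use any fixed admissible values. Put
$$P=\lfloor T/(4k)\rfloor,\qquad\nu_*=T^{b-1}/(k\kappa^2),\qquad\lambda=1/(P\nu_*)\asymp k^2T^{-b}.$$
Use the default values $\nu_t=\eta_t=e^{-t}$ and $\lambda_t=0$, with three exceptions:

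1. In the first round, choose $\lambda_t$ so that $\delta_t=1-\kappa^2\nu_t$.
2. Then run $k$ phases of $P$ rounds, with $\nu_t=2^{-l}\nu_*$ in phase $l=0,\dots,k-1$.
3. In the last $T/2$ rounds, set $\eta_t=2k/(\tau T)$.

For $t$ in this epoch, every round $s$ outside its phases has $w_{s,t}\lesssim e^{-T}\mu$. These rounds contribute $\mathcal O(Te^{-2T})$ to $V_t$, and we omit them below.

At all times in the epoch, $\sum_sw_{s,t}^2\le\nu_*\mu\min\{1,2\mu/\lambda\}$. If $b=1$, then $\alpha+q<1$, and Lemma A.1 gives $V_t\lesssim1/k$. If $b<1$, it gives polynomial decay, because $b(\alpha+q)<1$. So Lemma A.2 applies.

After the phases, $1-M_t\le e^{-\mu/\lambda}$, so $B_t\lesssim\lambda^{\beta-\alpha}$. A weight from a nonfinal phase with step $\nu$ is damped by the next phase, and is at most $\nu\mu e^{-P\nu\mu/2}\le1/P$. A weight from the final phase is at most $2/T$. Every weight is also at most $\mu/(P\lambda)$. Therefore
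$$\sum_sw_{s,t}^2\lesssim P^{-1}\min\{1,\mu/\lambda\}^2,\qquad V_t\lesssim\lambda^{-\alpha-q}/P.$$
Since $b(\beta+q)\le1$, we obtain $E_t\lesssim k^CT^{-r_{\rm all}}$ in the second half of the epoch.

Over that half, (A.2) contracts the initial error by a factor at most $e^{-k}\le1/T$. It adds $\mathcal O(k^CT^{-r_{\rm all}}+k/T)$. The desired bound thus holds at the end of each epoch. Applying (A.2) again preserves it, up to a constant, throughout the next epoch. □

### A.4 Proof of Proposition 4.5

Condition on $x^t$, and put $\lambda=t^{-1/\beta}$. The mean of $f_i^t$ is the truncation of $f_i$ to eigenvalues at least $\lambda$. Its squared $\alpha$-distance from $f_i$ is at most $F^2\lambda^{\beta-\alpha}$. Since $f_i$ is bounded, orthonormality gives
$$\mathbb E\big[\|\nabla f_i^t(x^t)\|^2\mid x^t\big]\lesssim\sum_{\mu_j\ge\lambda}\|\nabla e_j(x^t)\|^2\le\xi^2\lambda^{-\alpha}.$$
The sample $z_i^t$ is conditionally independent of $f_i^t$. Hence $m_t^2\lesssim\lambda^{\beta-\alpha}$ and $\sigma_t^2\lesssim\lambda^{-\alpha}$. Now apply (A.3). □

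## B Proofs of the Lower Bounds

All our examples use the losses
$$\ell_1=\tfrac12\|x_1\|^2+z_1,\qquad\ell_i=\tfrac12\|x_i\|^2\quad(i>1),$$
and $f_i=0$ for $i>1$. Only agent 1 moves, so we omit its index. Define
$$\omega_{t,T}=\eta_t\prod_{t<i\le T}(1-\eta_i),\qquad\overline M_T(\mu)=\sum_{t\le T}\omega_{t,T}M_t(\mu).$$
The weights $\omega_{t,T}$ are positive, and their sum is at most one.

### B.1 Schedules That Learn Too Little

**Lemma B.1.** (Bias). If $0<\mu<1$ and $\overline M_T(\mu)\le1/2$, then $\mathcal R_T\ge\mu^{\beta-\alpha}/4$.

*Proof.* Choose $\rho$ with full support and $\mathbb E_\rho x_{(1)}^2=\mu^\alpha$. Set
$$K(x,x')=\mu^{1-\alpha}x_{(1)}x'_{(1)},\qquad f(x)=\Delta x_{(1)},\qquad\Delta=\mu^{(\beta-\alpha)/2}.$$
The only eigenpair is $(\mu,\mu^{-\alpha/2}x_{(1)})$. The instance belongs to $\mathcal G$, and $x^*_{(1)}=-\Delta$.

With noiseless data, the slope of $f^t$ stays in $[0,\Delta]$ and has mean $\Delta M_t$. The projection is therefore inactive, and
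$$\mathbb Ex^{T+1}_{(1)}-x^*_{(1)}\ge\Delta(1-\overline M_T)\ge\Delta/2.\qquad\square$$

### B.2 Steering the Action

Let $\mu\le\mu_0:=128^{-1/\alpha}$, and put
$$l=\big\lfloor(128\mu^\alpha)^{-1/(d+2)}\big\rfloor,\quad N=l^d,\quad\varrho=\frac1{8l},\quad m=\frac{\mu^\alpha}{\varrho^2},\quad k=\mu^{1-\alpha}\varrho^2.$$
Then $N\asymp\mu^{-q}$, $Nm\le1/2$ and $km=\mu$.

Divide $[\frac12,1]^d$ into $N$ equal cubes with centers $c_1,\dots,c_N$, and let $c_0=(-1,\dots,-1)$. We use kernels
$$K(x,x')=\mu^{1-\alpha}\langle\psi(x),\psi(x')\rangle,\qquad\psi:\mathcal X\to\mathbb R^N,$$
where $\psi(c_0)=0$ and $\psi(c_j)$ is $\varrho$ times the $j$th unit vector.

In the *atomic experiment*, $f=0$ and the noise is uniform on $\{-1,1\}$. Each $c_j$ with $j\ge1$ is queried with probability $m$, and $c_0$ is queried otherwise. Both (3.1) and ridge regression produce models $f^t=\langle\theta^t,\psi\rangle$. The path $(\theta^1,\dots,\theta^T)$ takes finitely many values. Its law does not depend on the values of $\psi$ away from the points $c_j$.

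**Lemma B.2.** (Steering). Let $s_t\in\mathbb R^N$ be a function of $(\theta^1,\dots,\theta^{t-1})$. Suppose that $\|s_t\|\le1/4$ and $|\langle s_t,\theta^t\rangle|\le1/3$ on every path. Then, with expectations taken in the atomic experiment,
$$\mathcal R_T^{1/2}\ge\sum_{t\le T}\omega_{t,T}\,\mathbb E\langle s_t,\theta^t\rangle.$$

*Proof.* **Separating the histories.** Arrange the paths in a finite tree. Write $s(h)$ for the vector assigned to a node $h$ of depth less than $T$. Let $\mathbb F$ be the countable field generated by $\eta_1,\dots,\eta_T$ and the coordinates of all the $\theta^t$ in the tree.

Perturb the vectors $s(h)$ so that all their coordinates, together with $1$, are linearly independent over $\mathbb F$. The perturbations can be arbitrarily small, because each successive coordinate must avoid only a countable set. We keep $\|s(h)\|\le1/3$ and $|\langle s(h),\theta^t\rangle|\le2/5$ for every child $(h,\theta^t)$.

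Assign a position to each node by
$$p(\text{root})=\tfrac14,\qquad p(h,\theta^t)=(1-\eta_t)p(h)+\eta_t\langle s(h),\theta^t\rangle.$$
All positions lie in $[-\frac25,\frac25]$. For a node $h$ of depth $t$ with ancestors $h_0,\dots,h_{t-1}$,
$$p(h)=\frac14\prod_{i\le t}(1-\eta_i)+\sum_{i\le t}\omega_{i,t}\langle s(h_{i-1}),\theta^i\rangle.\tag{B.1}$$
Suppose two nodes have the same position. By linear independence, their first terms in (B.1) agree, so they have the same depth. If their paths first differed at step $i$, the coefficients of $s(h_{i-1})$ would differ. Thus distinct nodes have distinct positions.

**Defining the kernel.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with $\|\nabla\chi\|\le2$. Let it equal one on the ball of radius $1/4$ and have support in the open unit ball. With $\mathbf p(h)=(p(h),0,\dots,0)$, set
$$\psi_j(x)=\varrho\,\chi\Big(\frac{x-c_j}{2\varrho}\Big)-\sum_hs_j(h)\,\big(x_{(1)}-p(h)\big)\,\chi\Big(\frac{x-\mathbf p(h)}r\Big).$$
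Choose $r$ so small that the balls of radius $r$ around the points $\mathbf p(h)$ are disjoint and lie in $\{|x_{(1)}|<1/2\}$. Then $\psi$ has the prescribed values at the points $c_j$. Since the supports are disjoint, $\|\psi\|\le1$ and $\|\nabla\psi\|_F\le1$.

At $\mathbf p(h)$, the gradient of $\langle\theta,\psi\rangle$ is $(-\langle s(h),\theta\rangle,0,\dots,0)$. By induction, (3.2) gives $x^{t+1}=\mathbf p(\theta^1,\dots,\theta^t)$ in the atomic experiment.

**Checking the assumptions.** Obtain $\rho$ by moving mass $\epsilon>0$ from $c_0$ to the uniform distribution. Then $\rho$ has full support, and $\mathbb E_\rho\psi\psi^\top\succeq\mu^\alpha I$. Every nonzero eigenvalue of $K$ is therefore at least $\mu$. Since $\alpha\le1$,
$$\sum_j\mu_j^\alpha e_j^2\le\mu^{\alpha-1}\sum_j\mu_je_j^2=\|\psi\|^2\le1.$$
In the same way, $\sum_j\mu_j^\alpha\|\nabla e_j\|^2\le\|\nabla\psi\|_F^2\le1$. Also $K(x,x)\le1$ and $H(x)=x$. The instance belongs to $\mathcal G$, with $x^*=0$.

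Its run can be coupled to the atomic experiment with probability at least $1-T\epsilon$. Hence $\mathcal R_T\ge(\mathbb Ep(\theta^1,\dots,\theta^T))^2-T\epsilon$. Insert (B.1), and let $\epsilon$ and the perturbations tend to zero. □

### B.3 Schedules That Collect Noise

**Lemma B.3.** (Noise). Let $\mu\le\mu_0$ and $\underline\nu=\min_{t\le T}\nu_t$. If $\overline M_T(\mu)\ge1/2$, then
$$\mathcal R_T\gtrsim\min\Big\{1,\ \mu^{-\alpha-q}\max\{1/T,\ \mu\underline\nu\}\Big\}.$$

*Proof.* Put $v^2=\mu^{-\alpha}\max\{1/T,\mu\underline\nu\}$ and $D=\min\{1,\sqrt Nv\}$. We first show that
$$\mathbb E\min\{1,\|\theta^t\|\}\ge DM_t^3/384.\tag{B.2}$$

Fix $j$ and $t$ with $M=M_t>0$. Let $I_s$ indicate that $u^s=c_j$, and set
$$p_s=k\nu_sI_s,\qquad\Pi_s=\prod_{s<i\le t}(1-\delta_i-p_i),\qquad W_s=p_s\Pi_s.$$
Then $\varrho\theta_j^t=\sum_sW_s\varepsilon_s$. The sum $W=\sum_sW_s$ lies in $[0,1]$ and has mean $M$, so $\mathbb P(W\ge M/2)\ge M/2$. By Markov's inequality, with probability at least $M/4$ we have both $W\ge M/2$ and $\sum_sI_s\le4mT/M$.

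On this event, Cauchy–Schwarz gives $\sum_sW_s^2\ge M^3/(16mT)$. For a second bound, telescoping gives
$$\sum_sp_s\Pi_s^{1/2}\le\sum_sp_s\prod_{s<i\le t}(1-p_i/2)\le2.$$
Hölder's inequality then gives $W^3\le4\sum_sp_s\Pi_s^2$, so $\sum_sW_s^2\ge k\underline\nu M^3/32$. Together, the two bounds show that $\sum_sW_s^2\ge\varrho^2v^2M^3/32$.

Conditionally on the queries, the Paley–Zygmund inequality gives $(\sum_sW_s\varepsilon_s)^2\ge\frac12\sum_sW_s^2$ with probability at least $1/12$. Hence
$$\mathbb P\big(|\theta_j^t|\ge M^{3/2}v/8\big)\ge M/48.$$
Taking expectations in
$$\min\{1,\|\theta^t\|\}\ge N^{-1/2}\sum_j\min\{|\theta^t_j|,D/\sqrt N\}$$
proves (B.2).

Now choose
$$s_t=\frac{\theta^{t-1}}{4\|\theta^{t-1}\|\max\{1,\|\theta^{t-1}\|\}},$$
with $s_t=0$ if $\theta^{t-1}=0$. Since $\|\theta^t\|\le\|\theta^{t-1}\|+k\nu_t/\varrho\le\|\theta^{t-1}\|+1/8$, we have $|\langle s_t,\theta^t\rangle|\le9/32$. So Lemma B.2 applies.

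The conditional mean of $\theta^t$ is $(1-\delta_t-\nu_t\mu)\theta^{t-1}$. By (B.2) and (A.1),
$$\mathbb E\langle s_t,\theta^t\rangle\gtrsim D(1-\delta_t-\nu_t\mu)M_{t-1}^3\ge D(M_t-\nu_t\mu)^3.$$
Jensen's inequality gives $\mathcal R_T^{1/2}\gtrsim D(\overline M_T-\mu)^3\gtrsim D$. Finally, $N\asymp\mu^{-q}$. □

### B.4 Proofs of Theorem 4.2 and the Converse in Theorem 4.1

**Theorem 4.2(i).** Take $\mu=\mu_0T^{-1/\max\{1,\beta+q\}}$. If $\overline M_T(\mu)\le1/2$, apply Lemma B.1. This is always the case when $\beta+q\le1$, since $M_t\le\mu T=\mu_0$. In the remaining case, Lemma B.3 gives
$$\mathcal R_T\gtrsim\min\{1,\mu^{-\alpha-q}/T\}\gtrsim T^{-r_{\rm all}}.$$

**Theorem 4.2(ii).** If $\alpha+q\ge1$, then $r_{\rm mon}=r_{\rm all}$. Otherwise, put $b=1/(\beta-\alpha+1)$, so that $r_{\rm mon}=b(\beta-\alpha)=1-b$.

If $\overline M_T(\mu_0T^{-b})\le1/2$ infinitely often, Lemma B.1 finishes the proof. If not, then $\sum_{s\le T}\nu_s\ge T^b/(2\mu_0)$ for all large $T$. This forces $\nu_T\ge bT^{b-1}$ infinitely often. Monotonicity in $\mu$ also gives $\overline M_T(\mu_0)>1/2$. Lemma B.3, applied with $\mu=\mu_0$ and $\underline\nu=\nu_T$, yields $\mathcal R_T\gtrsim\nu_T\gtrsim T^{-r_{\rm mon}}$ at these horizons.

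**Theorem 4.1.** For a power schedule, $\omega_{t,T}=1/(T+t_0)$ and $\sum_{s\le T}\nu_s\lesssim1/\lambda_T$. Hence $\overline M_T(c\lambda_T)\le1/2$ for small $c$, and Lemma B.1 gives the first term of (4.1).

Averaging (A.4) shows that $\overline M_T(C\lambda_T)\ge1/2$ for large $C$ and $T$. Apply Lemma B.3 at $\mu=C\lambda_T$ and at $\mu=\mu_0$. The resulting bounds, $T^{-1+b(\alpha+q)}$ and $T^{-1+b}$, give the second term. □

### B.5 Proof of Proposition 4.4

We normalize the ridge objective as $t^{-1}\sum_{s\le t}(y^s-f(u^s))^2+\lambda_t\|f\|_1^2$, where $\|\cdot\|_1$ is the RKHS norm. Take $\mu=T^{-1/(\beta+q)}$, and redefine $M_t=\mu/(\mu+\lambda_t)$.

In the example of Lemma B.1, the fitted slope is $\Delta Z/(Z+\lambda_t)$, where $Z\ge0$ has mean $\mu$. By concavity, its mean is at most $\Delta M_t$. That proof therefore settles the case $\overline M_T\le1/2$.

Otherwise, $\sum_{T/4\le t\le T}\omega_{t,T}M_t\ge1/4$. In the atomic experiment, let $n_j^t$ be the number of responses observed at $c_j$ by time $t$, and let $S_j^t$ be their sum. Then
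$$\varrho\theta_j^t=\frac{S_j^t}{n_j^t+mt\lambda_t/\mu}.$$
The three possible updates of $(n_j,S_j)$ give distinct values of $\theta_j$. So the path of $\theta$ determines these counts and sums.

For $t\ge T/4$, call $j$ *typical* if $mt/2\le n_j^{t-1}\le2mt$ and $\sqrt{mt}\le|S_j^{t-1}|\le2\sqrt{mt}$. Since $mT\ge\mu^\alpha T\to\infty$, the central limit theorem bounds the probability of this event away from zero.

Set $s_{t,j}=\mathrm{sign}(S_j^{t-1})/(4\sqrt N)$ for typical $j$, and set all other entries to zero. Put $D^2=N\mu^{-\alpha}/T\asymp T^{-(\beta-\alpha)/(\beta+q)}$. Whatever the next sample is, a typical index satisfies $s_{t,j}\theta_j^t\asymp M_tD/N$. Thus $0\le\langle s_t,\theta^t\rangle\lesssim D=o(1)$ on every path, and $\mathbb E\langle s_t,\theta^t\rangle\gtrsim M_tD$ for $t\ge T/4$. Lemma B.2 gives $\mathcal R_T\gtrsim D^2$. □

## C Proof of Theorem 4.6

We keep the losses of Appendix B and take $f=0$, so that $x^*=0$. All functions will depend on the first two coordinates only, so we may assume $d=2$.

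**A periodic test function.** Define real functions $g_1,\dots,g_4$ on $\mathbb R^2$ by
$$g_1+\mathrm ig_2=(2+\sin v_1)e^{\mathrm iv_2},\qquad g_3+\mathrm ig_4=e^{\mathrm i(v_1+\frac12\sin v_1)}.$$
Let $D_j=\nabla g_j\cdot\nabla$. For a function $\Phi$ of $v_1$ alone,
$$\sum_jD_j^2\Phi=P\Phi''+\tfrac12(P'+Q')\Phi',$$
where $P=\cos^2v_1+(1+\frac12\cos v_1)^2$ and $Q=(2+\sin v_1)^2$. Pairing $v_1$ with $\pi-v_1$ gives the sign in
$$\int_0^{2\pi}\frac{P'+Q'}P\,dv_1=4\int_0^{2\pi}\frac{\cos v_1}P\,dv_1<0.$$
The homogeneous period multiplier of $P\varphi'+\frac12(P'+Q')\varphi=1$ therefore differs from one, so this equation has a smooth periodic solution. Let $\Phi$ be a primitive of that solution. Then
$$\sum_jD_j^2\Phi=1,\qquad|\Phi(v)|\lesssim1+\|v\|,\tag{C.1}$$
and all derivatives of $\Phi$ of positive order are bounded.

**The kernel.** Let $\chi$ be the cutoff from Lemma B.2. Let $\psi$ be a vector of four fixed, smooth, orthonormal functions supported outside the unit disc. For small $h>0$, set
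$$e(x)=\Gamma\psi(x)+h\chi(x)g(x/h),\qquad\Gamma=\big(I-h^2\,\mathbb E_\rho[\chi(x)^2g(x/h)g(x/h)^\top]\big)^{1/2}.$$
The components of $e$ are orthonormal. Both $e$ and $\nabla e$ are bounded uniformly in $h$. For a small constant $\mu$, the kernel $K(x,x')=\mu\langle e(x),e(x')\rangle$ therefore gives an instance in $\mathcal G$.

Put $\tilde\nu_t=\mu\nu_t$ and $\epsilon_t=\eta_t/(h\sqrt{\tilde\nu_t})$. Choose $h$ so that $\epsilon_T$ equals a small constant $\epsilon$, to be fixed below. Then $\epsilon_t\asymp\epsilon$ for $T/2\le t\le T+1$. Also $h\asymp\epsilon^{-1}T^{-(1+b)/2}$, which gives the polynomial bounds on the derivatives of $K$.

**The rescaled process.** Write $f^t=\sqrt{\tilde\nu_t}\,\langle\gamma_t,e\rangle$ and $v^t=x^t/h$. Since $1/t=o(\tilde\nu_t)$, equation (3.1) gives
$$\gamma_t-\gamma_{t-1}=\sqrt{\tilde\nu_t}\,\varepsilon_te(u^t)-\tilde\nu_t\big(e(u^t)e(u^t)^\top+o(1)\big)\gamma_{t-1},\tag{C.2}$$
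uniformly in $h$. For each integer $k\ge1$ and all large $t$, expanding the $2k$th power and using Young's inequality gives
$$\mathbb E\|\gamma_t\|^{2k}\le(1-k\tilde\nu_t)\,\mathbb E\|\gamma_{t-1}\|^{2k}+C_k\tilde\nu_t.$$
Each moment of $\gamma_t$ is thus bounded uniformly in $t$ and $T$.

Let $\Delta^2=\max_{T/2\le t\le T+1}\mathbb E\|x^t\|^2$. We may assume $\Delta^2\le\nu_T$. For each $t\in[T/2,T]$, with probability $1-o(1)$ we then have $\|x^t\|<1/4$ and an inactive projection. On that event,
$$v^{t+1}-v^t=-\eta_tv^t-\epsilon_t\tilde\nu_t\sum_j\gamma_{t,j}\nabla g_j(v^t).\tag{C.3}$$
On every event, $\|v^{t+1}-v^t\|\lesssim\eta_t\|v^t\|+\epsilon\tilde\nu_t\|\gamma_t\|$.

**The drift.** Define
$$J_1(v,\gamma)=\sum_j\gamma_jD_j\Phi(v),\qquad J_2(v,\gamma)=\sum_{i,j}\gamma_i\gamma_jD_iD_j\Phi(v),$$
and let $\Psi_t=\Phi-\epsilon_tJ_1+\frac12\epsilon_t^2J_2$. The first two derivatives of $\Psi_t$ in $v$ are $\mathcal O(1+\|\gamma\|^2)$. We pass from $\Psi_t(v^t,\gamma_{t-1})$ to $\Psi_{t+1}(v^{t+1},\gamma_t)$ in three steps. Below, $J_1$ and $J_2$ are evaluated at $(v^t,\gamma_{t-1})$.

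1. By (C.1) and (C.2), updating $\gamma$ changes the expectation by
$$\tilde\nu_t\,\mathbb E\big[\epsilon_tJ_1-\epsilon_t^2J_2+\tfrac12\epsilon_t^2\big]+o(\tilde\nu_t).$$

2. By (C.3) and Taylor's formula, updating $v$ changes it by
$$\tilde\nu_t\,\mathbb E\big[-\epsilon_tJ_1+\epsilon_t^2J_2\big]+\mathcal O(\epsilon^3\tilde\nu_t)+\mathcal O(\eta_t\Delta/h)+o(\tilde\nu_t).$$
Here the first-derivative bound and Cauchy–Schwarz control the term $-\eta_tv^t$. The moment bounds absorb into $o(\tilde\nu_t)$ the Taylor remainder, the exceptional event, and the replacement of $\gamma_t$ by $\gamma_{t-1}$.

3. Updating $\epsilon_t$ changes it by $\mathcal O(1/T)=o(\tilde\nu_t)$.

The terms in $J_1$ and $J_2$ cancel. Fix $\epsilon$ small enough that the term $\frac12\epsilon_t^2$ dominates the cubic error, and sum over $T/2\le t\le T$. By (C.1), the two endpoint expectations are $\mathcal O(1+\Delta/h)$. Since $\sum_{T/2\le t\le T}\eta_t\lesssim1$, we obtain
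$$T\nu_T\lesssim1+\Delta/h.$$
Finally, $T\nu_T\to\infty$, so $\Delta\gtrsim hT\nu_T\asymp\sqrt{\nu_T}$. □
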